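# A SHORT PROOF OF THE ERROR BOUND FOR THE PROXY POINT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proxy point method compresses a kernel matrix by reusing an interpolative decomposition computed at a small set of proxy points. Xing and Chow bounded its error in terms of the error at the proxy points and the accuracy of a degenerate approximation of the kernel, provided that the basis functions of this approximation are linearly independent on the proxy points. We prove their bound, with the same constants, by multiplying one small kernel matrix by a vector on each side. The proof uses no approximation of the error function, no interpolation operator, and no Lebesgue inequality. It also leads to examples, with as many proxy points as basis functions, in which the bound is attained.

**Key words.** proxy point method, interpolative decomposition, kernel matrix, degenerate approximation, error bound

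## 1. Introduction

Rank-structured representations of a dense kernel matrix are built from low-rank approximations of many blocks $K(X_0,Y_0)$. The column set $Y_0$ is often so large that even forming such a block is too expensive. The proxy point method replaces $Y_0$ by a small set $Y_p$, computes an interpolative decomposition (ID) [3] of $K(X_0,Y_p)$, and uses the resulting rows and coefficients for the original block. The technique originated in fast direct solvers for potential problems [3, 8].

The ID is computed without looking at $Y_0$, so its accuracy there needs to be justified. For general smooth kernels on compact domains, Xing and Chow [12, Theorem 4.1] did so under a rank condition on $Y_p$. Their proof treats each row of the error as a function, fits this function by least squares in a finite-dimensional space, and analyzes the fitting operator.

In this paper, we show that no fitting is needed. One entry of the error is determined by a small kernel matrix, obtained by adding one row to the selected rows and one column to the proxy columns. The ID supplies a vector that multiplies this matrix on the left. The rank condition supplies a vector that multiplies it on the right and annihilates its degenerate part. Only the remainder survives, and the triangle inequality gives the bound.

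Sections 2 and 3 fix notation and review earlier work. The complete proof is in Subsection 4.1. Section 5, which is not needed for the proof, gives a case of equality.

## 2. Background

### 2.1. Degenerate approximations

Let $K(x,y)$ be a real or complex function on $\mathcal X\times\mathcal Y$. For finite lists $X$ and $Y$ of points, possibly with repetitions, write $K(X,Y)=(K(x,y))_{x\in X,\,y\in Y}$. For a scalar function $f$ on $\mathcal Y$, write $f(Y)$ for the row vector of its values. Transposes are taken without conjugation.

Fix basis functions $\phi_1,\dots,\phi_r$ on $\mathcal Y$. Let $\Phi(y)=(\phi_1(y),\dots,\phi_r(y))^T$, and let $\Phi(Y)$ be the matrix with columns $\Phi(y)$, $y\in Y$. As in Ref. [12], the accuracy with which these functions can represent the kernel is measured by

$$
\varepsilon_*=\sup_{x\in\mathcal X}\ \inf_{c}\ \sup_{y\in\mathcal Y}\,\bigl|K(x,y)-c^T\Phi(y)\bigr|, \tag{2.1}
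$$

where $c$ ranges over all coefficient vectors of length $r$. Taking $c=0$ shows that $\varepsilon_*$ is finite for every bounded kernel, and in particular for a smooth kernel on compact domains.

### 2.2. Interpolative decomposition

For an $n\times m$ matrix $A$ and a parameter $C_{\rm qr}\geqslant1$, a strong rank-revealing QR (SRRQR) factorization [6] of $A^T$ has the form

$$
A^TP=Q\begin{pmatrix}T_{11}&T_{12}\\0&T_{22}\end{pmatrix}.
$$

Here $P$ is a permutation matrix, $Q$ is unitary, $T_{11}$ is nonsingular and upper triangular of order $k\leqslant m$, and the entries of $T_{11}^{-1}T_{12}$ have modulus at most $C_{\rm qr}$. When $k=m$, this entry bound is the only stopping criterion of the SRRQR algorithm (see [1, Section 3.1]).

The associated ID is $A\approx UA_J$, where $A_J$ consists of the first $k$ rows of $P^TA$ and $U=P\,(I\ \ T_{11}^{-1}T_{12})^T$. The error bound uses only one property of this construction: $U$ has at most $m$ columns, and its entries have modulus at most $C_{\rm qr}$.

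### 2.3. Related error analyses

We know of no earlier proof of the general bound other than that of Ref. [12]. The closest related arguments are also due to Xing and Chow. Ref. [10, (15)] treats exactly degenerate kernels and obtains identity (4.2) below with zero right-hand side. Ref. [11, Proposition 1] treats the 3D Laplace kernel with proxy points that form a quadrature rule on a sphere. Its equation (11), derived by computing spherical harmonic coefficients of the error, is equivalent to (4.2) in that case. Subsection 4.2 compares the proofs.

Other analyses give different bounds. Ref. [8] justifies the method for potential problems through a relation $K(X_0,Y_0)\approx K(X_0,Y_p)W$. Ref. [13] quantifies such a relation for the kernels $1/(x-y)^d$ by contour integration and carries its error through the ID. Ref. [7] extends the contour analysis to complex-analytic kernels. Ref. [4] develops an error model for a direct solver with Laplace kernels, and Ref. [1] gives geometric estimates when $Y_p$ is a subset of $Y_0$.

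Two devices in our proof are classical. Bordering a submatrix by one row and one column is standard in the entrywise analysis of skeleton and cross approximation [5, 9]. Testing a function against point evaluations that annihilate an approximation space is the idea behind de la Vallée Poussin's lower bound for best uniform approximation (see [2]). The contribution here is to combine them into a direct proof of the general bound.

## 3. Proxy point method

Algorithm 3.1 restates the method of Ref. [12].

> **Algorithm 3.1** Proxy point method
>
> **Input:** a kernel $K$ and nonempty finite sets $X_0\subset\mathcal X$ and $Y_0\subset\mathcal Y$.
>
> **Step 1:** Choose a finite set $Y_p\subset\mathcal Y$.
>
> **Step 2:** Use SRRQR to find $X_{\rm id}\subset X_0$ and $U$ with $K(X_0,Y_p)\approx UK(X_{\rm id},Y_p)$.
>
> **Output:** the approximation $UK(X_{\rm id},Y_0)$ of $K(X_0,Y_0)$.

Let $u_i^T$ be the row of $U$ belonging to $x_i\in X_0$. By Subsection 2.2,

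$$
\|u_i\|_1\leqslant C_{\rm qr}|Y_p|. \tag{3.1}
$$

Define

$$
e_i(y)=K(x_i,y)-u_i^TK(X_{\rm id},y). \tag{3.2}
$$

Then $e_i(Y_p)$ is the $i$th row of the error in Step 2, and $e_i(Y_0)$ is the $i$th row of the error in the output.

The condition on the proxy points is $\operatorname{rank}(\Phi(Y_p))=r$. It makes the pseudoinverse $\Phi(Y_p)^\dagger$ a right inverse of $\Phi(Y_p)$. The vector $S_{Y_p}(y)=\Phi(Y_p)^\dagger\Phi(y)$, in terms of which the bound is stated, therefore satisfies

$$
\Phi(Y_p)\,S_{Y_p}(y)=\Phi(y). \tag{3.3}
$$

## 4. Error analysis

### 4.1. Proof of the error bound

Assume that $\operatorname{rank}(\Phi(Y_p))=r$ and $\varepsilon_*<\infty$. Fix $x_i\in X_0$, $y\in\mathcal Y$, and $\varepsilon>\varepsilon_*$. Write $s=S_{Y_p}(y)$ and set

$$
X=(x_i,X_{\rm id}),\qquad Y=(y,Y_p),\qquad
a=\begin{pmatrix}1\\-u_i\end{pmatrix},\qquad
b=\begin{pmatrix}1\\-s\end{pmatrix}.
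$$

Applying definition (2.1) to each point of $X$ gives a coefficient matrix $G$ such that

$$
K(X,Y)=G\,\Phi(Y)+R,\qquad |R_{jl}|\leqslant\varepsilon\ \text{ for all } j,l. \tag{4.1}
$$

Equation (3.2) says that $a^TK(X,Y)=e_i(Y)$, and (3.3) says that $\Phi(Y)\,b=0$. Multiplying (4.1) by $a^T$ on the left and $b$ on the right thus gives

$$
e_i(y)-e_i(Y_p)\,s=a^TR\,b. \tag{4.2}
$$

The right-hand side has modulus at most $\sum_{j,l}|a_j|\,\varepsilon\,|b_l|=\|a\|_1\|b\|_1\varepsilon$. Letting $\varepsilon\downarrow\varepsilon_*$ and applying the Cauchy–Schwarz inequality to $e_i(Y_p)s$, we obtain

$$
|e_i(y)|\leqslant(1+\|s\|_1)(1+\|u_i\|_1)\,\varepsilon_*+\|e_i(Y_p)\|_2\,\|s\|_2. \tag{4.3}
$$

Together with (3.1) and $\|e_i(Y_0)\|_2/\sqrt{|Y_0|}\leqslant\max_{y\in Y_0}|e_i(y)|$, this proves the following theorem.

**THEOREM 4.1** (Xing–Chow error bound). *Let $K$ be a real or complex kernel on $\mathcal X\times\mathcal Y$, and let $\phi_1,\dots,\phi_r$ be functions on $\mathcal Y$ for which $\varepsilon_*$ in (2.1) is finite. If $\operatorname{rank}(\Phi(Y_p))=r$, then the output of Algorithm 3.1 satisfies, for every $x_i\in X_0$,*

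$$
\frac{\|e_i(Y_0)\|_2}{\sqrt{|Y_0|}}\leqslant
\Bigl(1+\max_{y\in Y_0}\|S_{Y_p}(y)\|_1\Bigr)\bigl(1+C_{\rm qr}|Y_p|\bigr)\varepsilon_*
+\|e_i(Y_p)\|_2\max_{y\in Y_0}\|S_{Y_p}(y)\|_2. \tag{4.4}
$$

Theorem 4.1 of Ref. [12] assumes a smooth kernel on compact domains, so that $\varepsilon_*$ is finite. Its conclusion is (4.4) with both maxima taken over the larger set $\mathcal Y$. It therefore follows in full, with the same constants, for every number $|Y_p|\geqslant r$ of proxy points satisfying the rank condition.

### 4.2. Comparison with earlier proofs

The Cauchy–Schwarz step, the bound (3.1), and the passage from a maximum to a root mean square are common to all the proofs. Apart from these, the proof in Ref. [12] has four stages. In the numbering of that paper, it

1. estimates the distance from $e_i$ to the span of the basis functions, in (4.5);
2. solves a least-squares problem to construct an operator that reproduces this span, in (4.6)–(4.8);
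3. derives a Lebesgue inequality for this operator, in (4.9);
4. computes the norm of the operator, in (4.10).

The argument of Ref. [11] avoids the operator norm, and it can be adapted to general kernels by replacing its quadrature rule with a pseudoinverse. It still passes through an approximant of $e_i$. It splits $e_i$ into a truncated expansion and a remainder, bounds the remainder, and solves for the expansion coefficients from the samples. It then substitutes these coefficients back and estimates the resulting terms separately.

Subsection 4.1 replaces either sequence by one matrix product and one triangle inequality. The coefficients $G$ need not be recovered, because $b$ annihilates the term that contains them. The two factors multiplying $\varepsilon_*$, which previously came from separate estimates, appear together as $\|a\|_1\|b\|_1$.

The proof also shows how little information is needed. In (4.3), $s$ may be any solution of $\Phi(Y_p)s=\Phi(y)$. Moreover, $\varepsilon_*$ may be replaced by the largest modulus of an entry of $R$ in any splitting $K(X,Y)=G\Phi(Y)+R$. Thus at most $(|X_{\rm id}|+1)(|Y_p|+1)$ kernel values enter the estimate for one entry.

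## 5. Tightness of the error bound

The experiment in [12, Subsection 6.2] finds a large gap between a slightly loosened form of the bound and the actual error for a Gaussian kernel, and attributes the gap mainly to the term containing $\varepsilon_*$. Identity (4.2) shows that the estimate of this term ignores cancellation in $a^TRb$. No cancellation occurs when $R$ has the sign pattern of $ab^T$, and a smooth kernel can have such a remainder.

**PROPOSITION 5.1.** *Let $\mathcal X$ and $\mathcal Y$ be compact subsets of Euclidean spaces, and let $X_0\subset\mathcal X$ consist of $r+1$ points. Let the basis functions be real and smooth, and let $|Y_p|=\operatorname{rank}(\Phi(Y_p))=r$. Suppose that*

$$
\Lambda=\max_{y\in\mathcal Y}\|S_{Y_p}(y)\|_1>1,
$$

*and let $y_*$ attain this maximum. For every $\varepsilon>0$ and $C_{\rm qr}\geqslant1$, there are a smooth kernel with $\varepsilon_*=\varepsilon$ and an exact ID of $K(X_0,Y_p)$ meeting the SRRQR stopping criterion such that, for one index $i$,*

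$$
e_i(y_*)=(1+\Lambda)(1+C_{\rm qr}|Y_p|)\,\varepsilon_*.
$$

*In particular, (4.4) is an equality for this row when $Y_0=\{y_*\}$.*

*Proof.* Write $X_0=\{x_1,\dots,x_{r+1}\}$ and $s=S_{Y_p}(y_*)$. Since $\Phi(Y_p)$ is invertible, $S_{Y_p}$ takes the values of the coordinate vectors at the proxy points. As $\Lambda>1$, it follows that $y_*\notin Y_p$.

Using bump functions with disjoint supports, choose smooth functions $h:\mathcal X\to[-1,1]$ and $g:\mathcal Y\to[-1,1]$ with

$$
h(x_{r+1})=1,\quad h(x_1)=\dots=h(x_r)=-1,\qquad
g(y_*)=1,\quad g(Y_p)=-\operatorname{sign}(s)^T.
$$

Choose also a smooth function $v(x)$, whose values are row vectors of length $r$, such that $v(x_1),\dots,v(x_{r+1})$ are the rows of

$$
U=\begin{pmatrix}I_r\\ C_{\rm qr}\mathbf 1^T\end{pmatrix},
$$

where $\mathbf 1$ is the vector of ones. Define

$$
K(x,y)=\bigl(v(x)-\varepsilon h(x)g(Y_p)\bigr)S_{Y_p}(y)+\varepsilon h(x)g(y). \tag{5.1}
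$$

Then $K(X_0,Y_p)=U$. Hence $U$ and $X_{\rm id}=\{x_1,\dots,x_r\}$ form an exact ID. It corresponds to $P=I$, $Q=T_{11}=I$, and $T_{12}=C_{\rm qr}\mathbf 1$, so it meets the stopping criterion.

For each $x$, the first term of (5.1) is a linear combination of the basis functions, so $\varepsilon_*\leqslant\varepsilon$. For $i=r+1$ and $y=y_*$, equation (5.1) gives a splitting (4.1) with $R=\varepsilon\operatorname{sign}(a)\operatorname{sign}(b)^T$. Since $e_i(Y_p)=0$, identity (4.2) yields

$$
e_i(y_*)=\|a\|_1\|b\|_1\,\varepsilon=(1+C_{\rm qr}r)(1+\Lambda)\,\varepsilon.
$$

Comparison with (4.3) gives $\varepsilon\leqslant\varepsilon_*$. Thus $\varepsilon_*=\varepsilon$. ∎

## 6. Conclusion

Under the rank condition on the proxy points, the error bound of Xing and Chow follows from identity (4.2), and smoothness and compactness can be replaced by finiteness of $\varepsilon_*$. Proposition 5.1 shows that the coefficient of $\varepsilon_*$ is attained for suitable smooth kernels and IDs with $|Y_p|=r$. In that setting, a smaller coefficient requires further information about the kernel or about which admissible ID is computed.

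## References

[1] D. Cai, E. Chow, and Y. Xi, *Data-driven linear complexity low-rank approximation of general kernel matrices: A geometric approach*, arXiv:2212.12674.

[2] E. W. Cheney, *Introduction to Approximation Theory*, McGraw-Hill, New York, 1966.

[3] H. Cheng, Z. Gimbutas, P. G. Martinsson, and V. Rokhlin, *On the compression of low rank matrices*, SIAM Journal on Scientific Computing, 26 (2005), pp. 1389–1404.

[4] A. Fikl and A. Klöckner, *A fast direct solver for boundary integral equations using quadrature by expansion*, arXiv:2504.13809, (2025).

[5] S. A. Goreinov and E. E. Tyrtyshnikov, *Quasioptimality of skeleton approximation of a matrix in the Chebyshev norm*, Doklady Mathematics, 83 (2011), pp. 374–375.

[6] M. Gu and S. C. Eisenstat, *Efficient algorithms for computing a strong rank-revealing QR factorization*, SIAM Journal on Scientific Computing, 17 (1996), pp. 848–869.

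[7] M. Lepilov and J. Xia, *Accuracy analysis of the proxy point method with applications to some Toeplitz matrices*, arXiv:2605.24231, (2026).

[8] P. G. Martinsson and V. Rokhlin, *A fast direct solver for boundary integral equations in two dimensions*, Journal of Computational Physics, 205 (2005), pp. 1–23.

[9] J. Schneider, *Error estimates for two-dimensional cross approximation*, Journal of Approximation Theory, 162 (2010), pp. 1685–1700.

[10] X. Xing and E. Chow, *An efficient method for block low-rank approximations for kernel matrix systems*, arXiv:1811.04134, (2018).

[11] X. Xing and E. Chow, *Error analysis of an accelerated interpolative decomposition for 3D Laplace problems*, Applied and Computational Harmonic Analysis, 49 (2020), pp. 316–327. Numbering follows arXiv:1811.00131.

[12] X. Xing and E. Chow, *Interpolative decomposition via proxy points for kernel matrices*, SIAM Journal on Matrix Analysis and Applications, 41 (2020), pp. 221–243. Numbering follows the version of November 15, 2019.

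[13] X. Ye, J. Xia, and L. Ying, *Analytical low-rank compression via proxy point selection*, arXiv:1903.08821, (2019).
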